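# Metalearning Linear Bandits: A Threshold at $d$ Exploration Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

In the metalearning scheme of Peleg, Pearl and Meir, a learner faces $N$ linear bandit instances of dimension $d$ and horizon $T$, drawn from an unknown Gaussian prior. She opens each with $\tau$ random actions and loses $\tilde O(\sqrt{NT})$ relative to a learner who knows the prior. We show that, for actions in the unit ball, the best possible dependence on $N$ changes at $\tau=d$. For $\tau<d$ and a wide enough class of priors, every meta-algorithm loses $\Omega(\sqrt N)$, at every horizon $T\ge\tau+2$. The attainable loss falls to $O(N^{1/4})$ at $\tau=d$, to $O(\log^2N)$ at $\tau=d+1$, and to the optimal $\Theta(\log N)$ from $\tau=d+2$ on. These upper bounds are polylogarithmic in $T$. The drop is caused by the randomness of the exploration. If the random actions are replaced by any fixed number of passes through an orthonormal basis, the $\sqrt N$ lower bound returns, unless the prior covariance is known.

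## 1 INTRODUCTION

A learner who meets many bandit instances from one population can estimate their prior and use it on later instances. Her *relative regret* is the reward she loses compared with a learner who knew the prior from the start. Peleg et al. (2022) bound it by $\tilde O(\sqrt{NT})$ for linear bandits whose Gaussian prior has unknown mean and covariance.

In their model both learners begin each instance with $\tau$ random actions. These actions supply data for estimating the prior. They also let the proof align the posterior covariances of the two learners, by perturbing the random Gram matrix. The authors name the forced steps, and the assumption on their distribution, as two limitations of their approach.

We ask how far the bound can be improved, and whether these two features matter for the problem itself. We find that they determine the rate.

With fewer than $d$ forced steps, some direction remains unobserved, and the posterior can be mirror symmetric in that direction. An optimal policy must break this symmetry in order to explore. Which side it should prefer depends on the prior at first order, so an estimation error $\varepsilon$ costs $\Omega(\varepsilon)$. With $d$ random steps, the posterior mean and covariance have a joint density, and near ties become rare.

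Our contributions are as follows.

- We prove an $\Omega(\sqrt N)$ lower bound for every $\tau<d$ and every meta-algorithm.
- We give a meta-algorithm with relative regret $o(\sqrt N)$ for every $\tau\ge d$. For $\tau\ge d+2$ its rate is $\log N$, which we prove optimal. In fixed dimension, with the value of $\tau$ used by Peleg et al., this replaces $\tilde O(\sqrt{NT})$ by $\mathrm{polylog}(NT)$.
- We show that exploring along an orthonormal basis can cost $\Theta(\sqrt N)$ when the covariance is unknown, and costs $\Theta(\log N)$ when it is known.

## 2 PRELIMINARIES AND SETTING

We write $|\cdot|$ for the Euclidean norm and $z$ for a standard normal variable. A *state* is a pair $S=(b,P)$ with $P\succ0$. It represents the Gaussian law $\nu_S=\mathcal N(P^{-1}b,P^{-1})$. Differences of states are measured by $\|(b,P)\|=|b|+\|P\|_{\rm op}$.

### 2.1 Setting and Assumptions

Let $d\ge2$, $N\ge2$ and $T>\tau$. In each instance a fresh $\theta\sim\mathcal N(\mu_*,\Sigma_*)=\nu_{S_*}$ is drawn. At each step the learner picks $a$ in the unit ball of $\mathbb R^d$ and receives $x=a^\top\theta+\xi$, with independent noise $\xi\sim\mathcal N(0,1)$. Other radii and noise levels follow by rescaling. The prior lies in the known class
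$$\mathcal P=\{|\mu_*|\le m,\ \ \lambda_-I\preceq\Sigma_*\preceq\lambda_+I\},\qquad m>0,\quad 0<\lambda_-<\lambda_+ .$$

The first $\tau$ actions of each instance are forced. They form the rows of a matrix $\mathbf A$, chosen by one of two designs.

- **Uniform design.** The rows are independent and uniform in the ball, as in Peleg et al.
- **Orthogonal design.** The rows make $r\ge1$ passes through $e_1,\dots,e_d$, so $\tau=rd$.

Let $X$ be the vector of forced rewards, and put $G=(g,V)=(\mathbf A^\top X,\mathbf A^\top\mathbf A)$. The posterior after the forced steps is the state $S_*+G$. There remain $H=T-\tau$ free steps.

### 2.2 Policies and Regret Definition

A *policy* $p$ is a rule for playing the $H$ free steps. Let $J_p(\theta)$ be its expected total reward, so $|J_p(\theta)|\le H|\theta|$. Put
$$J_p(S)=\int J_p\,d\nu_S,\qquad W_H(S)=\max_pJ_p(S).$$
Backward induction gives an optimal policy $p_S$, measurable in $S$.

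A *strategy* $q$ selects a policy after seeing the forced steps. Let $U_q(S)$ be its expected reward in the free steps under the prior $S$. The best value is $U(S)=\mathbb E_S W_H(S+G)$, and the relative regret of $q$ is
$$\mathrm{Rel}(q,S)=U(S)-U_q(S)\ge0 .$$
A meta-algorithm selects its $n$th strategy $q_n$ using the earlier instances. We study
$$\Gamma(N,T)=\inf_{\text{meta-algorithms}}\ \sup_{S_*\in\mathcal P}\ \sum_{n=1}^N\mathbb E\,\mathrm{Rel}(q_n,S_*).$$

Peleg et al. consider all $\mathrm{QB}_\tau$ algorithms, which act on their posterior after the forced steps. The Bayes-optimal strategy is the best of these. An upper bound on $\Gamma$ therefore holds against each of them when it is given the true prior, including Thompson Sampling and Information Directed Sampling. A lower bound on $\Gamma$ limits any guarantee that covers the whole family.

## 3 SINGLE INSTANCE REGRET

Our first result concerns two situations.

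- **Case I.** The design is uniform and $0\le\tau<d$. Either $T=\tau+2$, or $T>\tau+2$ and $\lambda_+\ge10^5d\max\{1,\lambda_-\}$.
- **Case II.** The design is orthogonal, with any $r$, and $T=\tau+2$.

**Theorem 1.** *In Cases I and II there are a prior $S_0$ in the interior of $\mathcal P$, a direction $\Delta$ and a constant $c>0$ such that, for all small $\varepsilon>0$ and every strategy $q$,*
$$\mathrm{Rel}(q,S_0+\varepsilon\Delta)+\mathrm{Rel}(q,S_0-\varepsilon\Delta)\ge c\,\varepsilon .$$

**Proof sketch.** It suffices to show that, with positive probability, the posterior lands on a point where $W_H$ is not differentiable. The difficulty is that the optimal policy is unknown for general $H$. We first prove that its opening action must probe the unobserved direction, by constructing a four-step opening that improves on any policy that does not. This gives two optimal actions that are mirror images. Their first-order difference could still be cancelled by ties at later steps. We exclude this by choosing the eigenvalues of the prior generically. Case II is a direct calculation. The proof is in Appendix A.

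The second result shows that random exploration removes the first-order cost. Let $q[\hat S]$ be the strategy that plays $p_{\hat S+G}$. Define
$$\omega(\varepsilon)=\begin{cases}\sqrt\varepsilon&\text{uniform design, }\tau=d,\\ \varepsilon\log(1/\varepsilon)&\text{uniform design, }\tau=d+1,\\ \varepsilon&\text{uniform design, }\tau\ge d+2,\\ \varepsilon&\text{orthogonal design, }\hat S\text{ has the true covariance},\\ 1&\text{otherwise.}\end{cases}$$

**Theorem 2.** *Let $\tau\ge1$, $S_*\in\mathcal P$ and $\varepsilon=\|\hat S-S_*\|\le\varepsilon_0:=c/\log T$. Then*
$$\mathrm{Rel}(q[\hat S],S_*)\le C\log^2T\cdot\varepsilon\,\omega(\varepsilon).$$
*Here $C$ and $1/c$ are bounded by polynomials in $\tau$ that depend only on $d,m,\lambda_\pm$.*

**Proof sketch.** We bound the loss by a second difference of the optimal value. After averaging over $G$, one of the two differences can be moved onto the law of $G$. The difference left on the value contributes $\varepsilon$, and the other contributes $\omega(\varepsilon)$. To avoid powers of $T$, we measure values against an oracle that sees a noisy copy of $\theta$. A learner can imitate this oracle in a number of steps independent of $T$. The proof is in Appendix B.

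## 4 THE META-ALGORITHM

Let $\tau\ge1$. We estimate the prior by the method of moments. Under the uniform design, the first action and reward of an instance satisfy
$$\mathbb E[xa]=\frac{\mu_*}{d+2},\qquad \mathbb E[(x^2-1)aa^\top]=\mathcal M(\Sigma_*+\mu_*\mu_*^\top),$$
where $\mathcal M(B)=\mathbb E[(a^\top Ba)aa^\top]$. This map is invertible on symmetric matrices, because $\langle B,\mathcal M(B)\rangle=\mathbb E(a^\top Ba)^2>0$ for $B\ne0$. Under the orthogonal design, the first $d$ rewards have law $\mathcal N(\mu_*,\Sigma_*+I)$.

Replace these moments by their averages over instances $1,\dots,n-1$, solve for $(\mu_*,\Sigma_*)$, and project onto $\mathcal P$. If the covariance is known, use its true value. Call the resulting state $\hat S_n$.

The averaged variables are subexponential. The state is a bounded Lipschitz function of $(\mu,\Sigma)$ on $\mathcal P$. Bernstein's inequality therefore gives
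$$\mathbb P(\|\hat S_n-S_*\|>t)\le Ce^{-cnt^2}\qquad(t>0).\tag{1}$$

**Algorithm 1.** Set $N_0=\lceil C\log^3T\rceil$, and let $S_{\rm w}$ be the state of the wide prior $\mathcal N(0,2\lambda_+I)$.

1. In instances $n\le N_0$, play $q[S_{\rm w}]$.
2. In instances $n>N_0$, play $q[\hat S_n]$.

## 5 MINIMAX RELATIVE REGRET

The next three theorems are proved in Appendix C. Constants in the lower bounds may depend on every parameter except $N$.

**Theorem 3.** *In Cases I and II, $\Gamma(N,T)\ge c\sqrt N$.*

**Theorem 4.** *For either design and all $T>\tau\ge0$, $\Gamma(N,T)\ge c\log N$. This holds even if $\Sigma_*$ is known.*

**Theorem 5.** *For $T>\tau\ge1$ and every prior in $\mathcal P$, the relative regret of Algorithm 1 is at most*
$$C\log^3T+C\log^2T\cdot R(N),$$
*with $R(N)$ as in Table 1 and $C$ as in Theorem 2.*

**Table 1.** Dependence of $\Gamma$ on $N$.

| Design | Lower bound | Upper bound $R(N)$ |
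|---|---|---|
| Uniform, $1\le\tau<d$ | $\sqrt N$ (Case I) | $\sqrt N$ |
| Uniform, $\tau=d$ | $\log N$ | $N^{1/4}$ |
| Uniform, $\tau=d+1$ | $\log N$ | $\log^2N$ |
| Uniform, $\tau\ge d+2$ | $\log N$ | $\log N$ |
| Orthogonal, $\Sigma_*$ unknown | $\sqrt N$ (Case II) | $\sqrt N$ |
| Orthogonal, $\Sigma_*$ known | $\log N$ | $\log N$ |

By (1), the prior can be estimated at rate $n^{-1/2}$ in every row. The rows differ in the cost of an estimation error.

For the ball, Peleg et al. take $\tau$ of order $\log(NT)$ and larger than $d+2$. Since $C$ is polynomial in $\tau$, Theorem 5 gives relative regret $\mathrm{polylog}(NT)$ in their setting.

Theorem 3 also bears on their question of removing the forced steps. At $\tau=0$, no guarantee covering all $\mathrm{QB}_\tau$ algorithms can be better than $\sqrt N$.

## 6 RELATED WORK

The closest work is Peleg et al. (2022), which extends the mean alignment of Bastani et al. (2022) to covariances. The idea of absorbing a covariance error into the random Gram matrix is theirs. Lemma 5 below is a total variation version of it that holds down to $\tau=d$. They apply alignment to the regret itself, which gives a first-order bound. We apply it to a difference that is already of first order.

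Kveton et al. (2021) and Basu et al. (2021) treat an unknown mean with known covariance, and their bounds on the cost of learning it grow as $\sqrt N$. Simchowitz et al. (2021) prove upper and lower bounds on the sensitivity of Thompson Sampling to its prior in a single instance. Azizi et al. (2022) explore along a basis to estimate the prior, with simple regret as the objective. Zhu et al. (2026) show that the diffuseness of a known Gaussian prior contributes an additive burn-in term to the regret. We know of no earlier threshold in $\tau$, and of no earlier separation between the two designs.

Several of our tools have precedents. Abernethy et al. (2009) link square-root and logarithmic regret in online learning to the non-differentiability and smoothness of the optimal value. Our task is to decide which of the two occurs for a value defined by a bandit problem. Smoothing by random perturbations is studied by Abernethy et al. (2014). Differentiability of a value function along optimal trajectories is a theme of optimal control (Cannarsa and Sinestrari, 2004). Our two simulation arguments are comparisons of experiments in the sense of Blackwell (1953).

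## 7 CONCLUSIONS

Exactly $d$ uniformly random steps per instance are needed to break the $\sqrt N$ barrier, and $d+2$ give the optimal rate $\log N$. Passes through an orthonormal basis cannot replace them. These statements concern the cost of not knowing the prior. They do not rank the designs by total reward, since the benchmark follows the same design as the learner.

Several questions remain open.

- The exact rates at $\tau=d$ and $\tau=d+1$ are undetermined.
- We prove Case II only for two free steps. Case I needs a wide class of priors when there are more than two.
- We have not optimized the dependence on $d$.
- Algorithm 1 calls the Bayes-optimal policy, and we do not give an efficient implementation.

## A PROOF OF THEOREM 1

### A.1 Semiconvexity

A function $F$ is *semiconvex* if, locally, it becomes convex after adding a multiple of the squared norm. Such a function is locally Lipschitz. Its *width* at $y$ in direction $v$ is
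$$\lim_{t\downarrow0}\frac{F(y+tv)+F(y-tv)-2F(y)}t .$$
The width is a seminorm in $v$. It vanishes identically if and only if $F$ is differentiable at $y$. We also use the following consequence of the existence of subgradients.

**Touching property.** If a semiconvex $F$ satisfies $F\le F_1$, with equality at a point where $F_1$ is differentiable, then $F$ is differentiable there, with the same gradient.

Put $Z(b,P)=\int e^{b^\top\theta-\theta^\top P\theta/2}d\theta$ and
$$F_H(b,P)=Z(b,P)W_H(b,P)=\max_p\int J_p(\theta)e^{b^\top\theta-\theta^\top P\theta/2}d\theta .$$
Relative to a standard normal, the reward of action $a$ has density $e^{xa^\top\theta-(a^\top\theta)^2/2}$. Bellman's equation thus reads $F_H(b,P)=\max_{|a|\le1}Q_H(b,P,a)$, where
$$Q_H(b,P,a)=Z(b,P)\,a^\top P^{-1}b+\mathbb E\,F_{H-1}(b+za,\,P+aa^\top).\tag{2}$$
In the same way,
$$Z(S)U(S)=\mathbb E\,F_H\big(S+(\mathbf A^\top\zeta,\mathbf A^\top\mathbf A)\big),\qquad\zeta\sim\mathcal N(0,I_\tau).\tag{3}$$

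The integrals defining $F_H$ have first and second derivatives bounded, uniformly in $p$, by a multiple of $\int(1+|\theta|)^5e^{b^\top\theta-\theta^\top P\theta/2}d\theta$. Hence $F_H$ is semiconvex. This bound is integrable in (2), locally uniformly, because $a^\top(P+aa^\top)^{-1}a<1$. The same holds in (3), because $\mathbf A(P+\mathbf A^\top\mathbf A)^{-1}\mathbf A^\top\prec I$ uniformly over the possible $\mathbf A$. So $Q_H$ and $ZU$ are semiconvex, and widths may be taken inside both expectations.

Finally, $F_H(Ob,OPO^\top)=F_H(b,P)$ for every orthogonal $O$. In particular, $F_H$ is even in $b$.

### A.2 Reduction to Non-Differentiability

Suppose that $S_0$ is interior to $\mathcal P$ and that
$$W_H\text{ is non-differentiable at }S_0+G\text{ with positive probability.}\tag{4}$$
Given $\mathbf A$, the laws of $X$ and $\zeta$ have the same null sets. So for some member $\Delta$ of a fixed basis, the integrand of (3) has positive width with positive probability. Then $U$ has positive width at $S_0$, and for some $c>0$ and all small $\varepsilon$,
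$$U(S_0+\varepsilon\Delta)+U(S_0-\varepsilon\Delta)\ge2U(S_0)+2c\varepsilon .$$

For any strategy, $U_q(S)$ is the $\nu_S$-integral of a function bounded by $H|\theta|$. Its second derivatives near $S_0$ are therefore bounded uniformly in $q$. Since $U_q\le U$,
$$U_q(S_0+\varepsilon\Delta)+U_q(S_0-\varepsilon\Delta)\le2U(S_0)+C\varepsilon^2 .$$
Subtracting gives Theorem 1. It remains to prove (4).

### A.3 Case I

Let $u=e_1$.

**Lemma 1.** *There is $P_0=\mathrm{diag}(p_1,\dots,p_d)$, with all $p_i\in(1/\lambda_+,1/\lambda_-)$ and $0<p_i-p_1<1$ for $i\ge2$, such that:*

*(a) $P\mapsto F_H(0,P)$ is differentiable at $P_0$;*

*(b) every maximizer $a$ of $Q_H(0,P_0,\cdot)$ has $a^\top u\ne0$.*

*Proof.* The function in (a) is locally Lipschitz and invariant under orthogonal conjugation. By Rademacher's theorem, every nonempty open set of spectra contains one for which (a) holds. It suffices to prove (b) on such a set.

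*Two free steps.* Put $\Sigma=P_0^{-1}$. Then $Q_2(0,P_0,a)$ is proportional to $|\Sigma a|/\sqrt{1+a^\top\Sigma a}$. For $a\perp u$, the square of this ratio is at most $s^2/(1+s)$, where $s=\max_{i\ge2}1/p_i$. For $a=u$ it equals the same expression with the larger value $s=1/p_1$. So (b) holds for every spectrum allowed in the statement.

*More than two free steps.* Let $\beta=\min\{1,1/\lambda_-\}$. Take $p_1\in(1/\lambda_+,2/\lambda_+)$ and $p_2,\dots,p_d\in(\beta/2,\beta)$. Under the state $(0,P_0)$ write $\theta=\theta_1u+\theta_\perp$, and put
$$B=\sqrt{2d/\beta}\ge\max\{1,\mathbb E|\theta_\perp|\},\qquad\kappa=\mathbb E|\theta_1|=\sqrt{2/(\pi p_1)} .$$
The assumption on $\lambda_+$ gives $\kappa\ge100B$. Also $\mathbb E|\theta|\le\kappa+B$.

The regret of a step, $|\theta|-a^\top\theta$, is nonnegative. Let $p$ be a policy whose first action $a_1$ is orthogonal to $u$. Its second action $a_2$ is then independent of $\theta_1$. So its first two steps have expected regret at least $2\mathbb E|\theta|-B$. We simulate these two steps by four cheaper ones.

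1. Choose a unit vector $v\perp u$ with $a_1\in\mathrm{span}(v)$. Play $(u+v)/\sqrt2$, and let $s$ be the sign of the reward.
2. Play $s(u-v)/\sqrt2$ and multiply the reward by $s$. We now have the projection of $\theta$ on $\mathrm{span}(u,v)$, plus standard normal noise independent of $\theta$. Take its inner product with $a_1$ and add independent $\mathcal N(0,1-|a_1|^2)$ noise. This is a correctly distributed reward for $a_1$. Give it to $p$, and obtain $a_2$.
3. Choose a unit vector $v'\perp u$ with $a_2\in\mathrm{span}(u,v')$. Play the two actions $s(u\pm v')/\sqrt2$, and produce a reward for $a_2$ in the same way.

Then follow $p$ from its third step until time runs out. Truncation can only reduce the total regret, including when $H<4$.

The first real step has mean reward zero. We have $s=\mathrm{sign}(\theta_1+e)$, where $e=v^\top\theta+\sqrt2\,\xi$ is centered and independent of $\theta_1$. Hence
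$$\mathbb E[s\theta_1]\ge\mathbb E|\theta_1+e|-\mathbb E|e|\ge\kappa-B-\sqrt2 .$$
Each of the other three steps therefore earns at least $(\kappa-2B-\sqrt2)/\sqrt2$ in expectation. The regret of the new policy minus that of $p$ is at most
$$2\mathbb E|\theta|+B-\tfrac3{\sqrt2}(\kappa-2B-\sqrt2)\le\big(2-\tfrac3{\sqrt2}\big)\kappa+(3+3\sqrt2)B+3<0 .$$
So $p$ is not optimal. ∎

Call a state $(b,P)$ *symmetric with axis $u'$* if $u'$ is a unit eigenvector of $P$ and $b\perp u'$.

**Lemma 2.** *$F_H$ is non-differentiable at every symmetric state close enough to $(0,P_0)$ whose axis is close enough to $u$.*

*Proof.* **Step 1: there are no later ties.** Let $a$ maximize $Q_H(0,P_0,\cdot)$. By Lemma 1(b), $a\ne0$. Let $w_z(\delta,B)$ be the width of $F_{H-1}$ at $(za,P_0+aa^\top)$ in direction $(\delta,B)$. We make three observations.

- The function $P\mapsto Q_H(0,P,a)$ touches $F_H(0,P)$ from below at $P_0$. By Lemma 1(a) it is differentiable there. So $\mathbb E\,w_z(0,B)=0$ for every symmetric matrix $B$.
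- Let $v\perp a$ with $|v|=|a|$. The semiconvex function $t\mapsto Q_H(0,P_0,a\cos t+v\sin t)$ has a maximum at $0$, so its width there is zero. Thus $\mathbb E\,w_z(zv,va^\top+av^\top)=0$. With the first observation and the triangle inequality, this gives $w_z(v,0)=0$ almost surely.
- The function $z\mapsto F_{H-1}(za,P_0+aa^\top)$ is locally Lipschitz, hence differentiable almost everywhere. So $w_z(a,0)=0$ almost surely.

It follows that $w_z(\cdot,0)\equiv0$ almost surely. Hence $b\mapsto\mathbb E F_{H-1}(b+za,P_0+aa^\top)$ is differentiable at $0$. This function is even, so its gradient there vanishes. By (2),
$$\nabla_bQ_H(0,P_0,a)=Z(0,P_0)\,P_0^{-1}a .\tag{5}$$

**Step 2: passing to the limit.** Suppose that $F_H$ is differentiable at symmetric states $(b_j,P_j)\to(0,P_0)$, with axes $u_j\to u$. Let $h_j=\nabla_bF_H(b_j,P_j)$. Reflection across $u_j^\perp$ fixes the state, so $h_j\perp u_j$.

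Let $a_j$ maximize $Q_H(b_j,P_j,\cdot)$. By the touching property, $h_j$ is the gradient of $Q_H(\cdot,P_j,a_j)$ at $b_j$. By semiconvexity, for $b$ near $0$ and a constant $C$ independent of $j$,
$$Q_H(b,P_j,a_j)\ge Q_H(b_j,P_j,a_j)+h_j^\top(b-b_j)-C|b-b_j|^2 .$$
The $h_j$ are bounded, so along a subsequence $h_j\to h$ and $a_j\to a$. By continuity, $a$ is a maximizer at $(0,P_0)$. The limit of the inequality shows that $h$ is the gradient (5). Therefore
$$0=u^\top h=Z(0,P_0)\,a^\top u/p_1,$$
which contradicts Lemma 1(b). ∎

To prove (4), take the prior $S_0=(0,\Lambda)$ with
$$\Lambda=\mathrm{diag}(\underbrace{p_1,\dots,p_1}_{\tau+1},p_{\tau+2},\dots,p_d).$$
This is where $\tau<d$ is used. Let $\mathbf A_0$ have rows $\sqrt{p_i-p_1}\,e_i^\top$ for $2\le i\le\tau+1$. They lie inside the ball, and $\Lambda+\mathbf A_0^\top\mathbf A_0=P_0$.

For $\mathbf A$ near $\mathbf A_0$, the restriction of $\mathbf A$ to $\mathrm{span}(e_1,\dots,e_{\tau+1})$ has a unit null vector $u'$ near $u$. It satisfies $(\Lambda+\mathbf A^\top\mathbf A)u'=p_1u'$ and $u'\perp\mathbf A^\top X$. So $S_0+G$ is symmetric with axis $u'$. Lemma 2 applies whenever $(\mathbf A,X)$ is near $(\mathbf A_0,0)$, which has positive probability. For $\tau=0$ it applies to $S_0$ itself. ∎

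### A.4 Case II

Take the prior $\mathcal N(0,\lambda I)$ with $\lambda_-<\lambda<\lambda_+$. The posterior covariance is $sI$, where $s=(r+1/\lambda)^{-1}$. The posterior mean $\mu$ has a nondegenerate Gaussian law. It suffices to show that $W_2$, written as a function of mean and covariance, is non-differentiable at $(\mu,sI)$ for all small $\mu\ne0$.

The last action is greedy, so
$$W_2(\mu,\Sigma)=\max_{|a|\le1}\Big\{a^\top\mu+\Phi\Big(\mu,\frac{\Sigma a}{\sqrt{1+a^\top\Sigma a}}\Big)\Big\},\qquad\Phi(\mu,v)=\mathbb E|\mu+zv|.\tag{6}$$
By dominated convergence, $\Phi$ is $C^1$ where $v\ne0$. It satisfies $\nabla_\mu\Phi(0,v)=0$ and $\nabla_v\Phi(0,v)=\mathbb E|z|\,v/|v|$.

Let $a$ be a maximizer at $\Sigma=sI$. For $v\neq0$, the function $t\mapsto\Phi(\mu,tv)$ is convex and even, with a strict minimum at $0$. Hence $|a|=1$ and $a^\top\mu\ge0$.

Write $\mu=\mu_1a+\mu_2a'$, with $a'\perp a$ a unit vector and $\mu_2\ge0$. Put $h=s/\sqrt{1+s}$ and $Y=\mu_1+hz$. On the unit sphere the objective is $\mu_1+\mathbb E\sqrt{Y^2+\mu_2^2}$.

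*We claim that $0<\mu_2<\mu_1$ for small $\mu\ne0$.* Tilt the action from $\mu_2=0$ to $\mu_2=t$. This changes $\mu_1$ by $O(t^2)$, and it gains
$$\mathbb E\big[\sqrt{Y^2+t^2}-|Y|\big]\ge\mathbb E\Big[\frac{t^2}{3|Y|};\ t\le|Y|\le1\Big]=\Omega\big(t^2\log(1/t)\big).$$
So $\mu_2>0$. As $\mu\to0$, the objective equals $\mu_1+h\mathbb E|z|+o(|\mu|)$ uniformly on the sphere. Hence $\mu_1/|\mu|\to1$, which proves the claim.

Write $\nabla_v\Phi(\mu,ha)=q_1a+q_2a'$. For small $\mu$ we have $q_1>0$. Stationarity of $a$ on the sphere gives $\mu_2+hq_2=0$. With $a$ fixed, the derivative of the objective in (6) along $\Sigma=sI+tB$ is therefore
$$\frac{q_1(2+s)}{2(1+s)^{3/2}}\,a^\top Ba-\frac{\mu_2}s\,a'^\top Ba .\tag{7}$$

Take $n=\mu_2a-\mu_1a'$, which is orthogonal to $\mu$, and $B=\mu n^\top+n\mu^\top$. Then $a^\top Ba=2\mu_1\mu_2>0$ and $a'^\top Ba=\mu_2^2-\mu_1^2<0$. So (7) is positive, and $t\mapsto W_2(\mu,sI+tB)$ has a positive right derivative at $0$.

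Reflection across $n^\perp$ fixes $\mu$ and sends $B$ to $-B$, so this function of $t$ is even. It is therefore not differentiable at $0$. ∎

## B PROOF OF THEOREM 2

In this appendix, $C$ and $1/c$ are polynomially bounded in $\tau$, as in the theorem. Fix $\gamma=c/\tau^2\le1$, small enough that $\mathbb Ee^{2\gamma|g|^2}\le C$ for every Gaussian $g$ with
$$|\mathbb Eg|\le(\tau+1)m+1,\qquad\mathrm{Cov}(g)\preceq(1+\lambda_+)(\tau+1)^2I .$$

### B.1 An Oracle That Can Be Imitated

Let $k=\lceil2(1/\lambda_-+\tau+1)\rceil$, and let $\mathcal D$ be the convex set of states with $I/(2\lambda_+)\preceq P\preceq kI/2$.

For $S\in\mathcal D$, a draw from $\nu_S$ can be made in two stages:
$$y\sim\rho_S:=\mathcal N(P^{-1}b,\ P^{-1}-I/k),\qquad\theta\sim\mathcal N(y,I/k).$$
Let $S_y=(ky,kI)$ be the state of the second law. Define
$$\ell_p(y)=W_H(S_y)-J_p(S_y),\qquad L_p(S)=\int\ell_p\,d\rho_S,\qquad L(S)=\min_pL_p(S).$$
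Then $0\le\ell_p(y)\le CT(1+|y|)$, and
$$W_H(S)-J_p(S)=L_p(S)-L(S).\tag{8}$$

**Lemma 3.** *For $S=(b,P)\in\mathcal D$, we have $0\le L(S)\le C(1+|b|)$.*

*Proof.* Put $\mu=P^{-1}b$ and $K=I-P/k$, so that $0\preceq K\preceq I$. Given $\theta$, the variable $y$ has law $\mathcal N(\mu+K(\theta-\mu),K/k)$.

Make $k$ passes through the standard basis, obtaining $\tilde\theta\sim\mathcal N(\theta,I/k)$. Let $\tilde y$ be $\mu+K(\tilde\theta-\mu)$ plus independent $\mathcal N(0,(K-K^2)/k)$ noise. Then $(\tilde y,\theta)$ has the law of $(y,\theta)$. Now run $p_{S_{\tilde y}}$ until time runs out.

This policy earns at least $\int W_H(S_y)\,d\rho_S-2dk\,\mathbb E|\theta|$. If $H\le dk$, every policy does. Finally, $\mathbb E|\theta|\le C(1+|b|)$. ∎

### B.2 Second Differences

Fix $\Delta$ with $\|\Delta\|=\varepsilon\le\varepsilon_0$. Put
$$D(S)=L(S+\Delta)-L(S),\qquad\Psi(S)=C\log^2T\cdot e^{\gamma|b|^2/2}.$$

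**Lemma 4.** *If $S,S+\Delta\in\mathcal D$, then $|D(S)|\le\varepsilon\Psi(S)$. If also $S+2\Delta\in\mathcal D$, then $p=p_{S+\Delta}$ satisfies*
$$L_p(S)-L(S)\le D(S)-D(S+\Delta)+\varepsilon^2\Psi(S).$$

*Proof.* The log-density $\log\rho_S(y)$ is quadratic in $(b,y)$, with coefficients smooth in $P$. On $\mathcal D$, its first two derivatives in $S$ are bounded by $CY$, where $Y=1+|b|^2+|y|^2$. So, whenever the states involved lie in $\mathcal D$,
$$|\rho_{S\pm\Delta}-\rho_S|\le C\varepsilon Ye^{C\varepsilon Y}\rho_S,\qquad|\rho_{S+\Delta}+\rho_{S-\Delta}-2\rho_S|\le C\varepsilon^2Y^2e^{C\varepsilon Y}\rho_S .\tag{9}$$

Let $M(S)=\int\ell_{p_S}Y^2e^{C\varepsilon Y}d\rho_S$. Put $w=y-P^{-1}b$, so that $Y\le C(1+|b|^2+|w|^2)$. Split the integral at $|w|^2=C_1\log T$.

- On the inner region, $Y^2e^{C\varepsilon Y}\le C\log^2T\,(1+|b|)^4e^{C\varepsilon|b|^2}$, because $\varepsilon\le c/\log T$. The integral of $\ell_{p_S}$ there is at most $L(S)$, which Lemma 3 bounds.
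- On the outer region, use $\ell_{p_S}\le CT(1+|b|+|w|)$. The vector $w$ is a centered Gaussian with covariance at most $2\lambda_+I$. For large $C_1$ and small $c$, the integral of $(1+|w|)^5e^{C\varepsilon|w|^2}$ over this region is at most $C/T$.

Together these give
$$M(S)\le C\log^2T\,(1+|b|)^5e^{C\varepsilon|b|^2}\le C\log^2T\,e^{\gamma|b|^2/4}.$$

By (9), $L(S+\Delta)\le L_{p_S}(S+\Delta)\le L(S)+C\varepsilon M(S)$. Exchanging the two states proves the first claim.

Applying the second bound in (9) at $S+\Delta$ gives
$$L_p(S)+L_p(S+2\Delta)\le2L(S+\Delta)+C\varepsilon^2M(S+\Delta).$$
Since $L_p(S+2\Delta)\ge L(S+2\Delta)$, the second claim follows. ∎

### B.3 Alignment

**Lemma 5.** *Let $\Delta=\hat S-S_*=(\delta,B)$ have norm $\varepsilon\le\varepsilon_0$. Then*
$$\int e^{\gamma|g|^2}\,d\big|\mathrm{Law}(G)-\mathrm{Law}(G+\Delta)\big|\le C\,\omega(\varepsilon).$$

*Proof.* Given $V$, the vector $g$ has law $n_V=\mathcal N(V\mu_*,V+V\Sigma_*V)$. The choice of $\gamma$ settles the case $\omega=1$.

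**The conditional laws.** Put $s=\lambda_{\min}(V)$ and $n'_V=n_{V-B}(\cdot-\delta)$. Suppose $s>2\varepsilon$. The means and covariances of $n_V$ and $n'_V$ differ by at most $C\varepsilon$, and both covariances are at least $sI/2$. Their Kullback–Leibler divergence is therefore at most $C\varepsilon^2/s^2$. By Cauchy–Schwarz,
$$\int e^{\gamma|g|^2}|n_V-n'_V|\le\big\|\sqrt{n_V}-\sqrt{n'_V}\big\|_2\Big(2\int e^{2\gamma|g|^2}(n_V+n'_V)\Big)^{1/2}\le\frac{C\varepsilon}s .\tag{10}$$
This settles the orthogonal design with $B=0$, where $V=rI$.

**The Gram matrix.** Consider the uniform design with $\tau\ge d$. Write $\mathbf A=\mathbf QV^{1/2}$, where $\mathbf Q$ has orthonormal columns and rows $q_i^\top$. Lebesgue measure on $\tau\times d$ matrices is proportional to $\det(V)^{(\tau-d-1)/2}dV\,d\mathbf Q$, with $d\mathbf Q$ the invariant probability measure (Muirhead, 1982, Theorem 2.1.14). So $V$ has density $f=f_0h$, where
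$$f_0(V)\propto\det(V)^{(\tau-d-1)/2},\qquad h(V)=\mathbb P_{\mathbf Q}\big(\max_iq_i^\top Vq_i\le1\big).$$

On the region $s>2d\tau\varepsilon$ we have $|f_0(V-B)/f_0(V)-1|\le C\varepsilon/s$. Also $|q_i^\top Bq_i|\le\varepsilon$. On this region, therefore,
$$|f(V)-f(V-B)|\le\frac{C\varepsilon}sf(V)+Cf_0(V)\,\mathbb P_{\mathbf Q}\big(|\max_iq_i^\top Vq_i-1|\le\varepsilon\big).$$
Changing variables back to $\mathbf A$, the last term integrates to at most
$$C\big[(1+\varepsilon)^{d\tau/2}-(1-\varepsilon)^{d\tau/2}\big]\le C\varepsilon .$$

On the region $s\le2d\tau\varepsilon$, each of the two laws has weighted mass at most $C\,\mathbb P(\lambda_{\min}(V)\le(2d\tau+1)\varepsilon)$. Combining these bounds with (10), the integral in the lemma is at most
$$C\varepsilon+C\,\mathbb E\min\{1,\varepsilon/\lambda_{\min}(V)\}.\tag{11}$$

**The smallest eigenvalue.** Keep only the first $\tau'=\min\{\tau,d+2\}$ rows of $\mathbf A$, which can only decrease $\lambda_{\min}(V)$. If $\lambda_{\min}(V)\le t$, some column is within $\sqrt{dt}$ of the span of the other $d-1$. The matrix has bounded density and bounded support, so
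$$\mathbb P(\lambda_{\min}(V)\le t)\le Ct^{(\tau'-d+1)/2}.$$
The expectation in (11) is thus at most $\int_0^1\min\{1,C(\varepsilon/v)^{(\tau'-d+1)/2}\}\,dv$. For $\tau'=d$, $d+1$ and $d+2$, this is $O(\sqrt\varepsilon)$, $O(\varepsilon\log(1/\varepsilon))$ and $O(\varepsilon)$ respectively. ∎

### B.4 Completing the Proof

The states $S_*+G+j\Delta$ lie in $\mathcal D$ for $j=0,1,2$. Also $\Psi(S_*+(g,V))\le C\log^2T\,e^{\gamma|g|^2}$. By (8) and Lemma 4,
$$\mathrm{Rel}(q[\hat S],S_*)\le\mathbb E\,D(S_*+G)-\mathbb E\,D(S_*+G+\Delta)+C\varepsilon^2\log^2T .$$
The two expectations integrate the same function against $\mathrm{Law}(G)$ and $\mathrm{Law}(G+\Delta)$. This function is bounded by $C\varepsilon\log^2T\,e^{\gamma|g|^2}$ on both supports. Lemma 5 and $\varepsilon\le\omega(\varepsilon)$ complete the proof. ∎

## C META REGRET PROOFS

### C.1 Proof of Theorem 3

Take $S_\pm=S_0\pm\varepsilon\Delta$ from Theorem 1, with $\varepsilon=c_1/\sqrt N$. The history before instance $n$ is generated from $\theta_1,\dots,\theta_{n-1}$ by a mechanism that does not depend on the prior. Its laws under $S_+$ and $S_-$ thus have Kullback–Leibler divergence at most $CN\varepsilon^2$. For small $c_1$, Pinsker's inequality shows that they share mass at least $1/2$.

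Relative regret is nonnegative, so Theorem 1 gives
$$\mathbb E_+\mathrm{Rel}(q_n,S_+)+\mathbb E_-\mathrm{Rel}(q_n,S_-)\ge c\varepsilon/2 .$$
Summing over $n$, one of the two priors has total relative regret at least $cN\varepsilon/4$. ∎

### C.2 Proof of Theorem 4

Fix an admissible covariance $\Lambda^{-1}$, and put $r_0=m/(2\lambda_+)$. The priors $(\eta,\Lambda)$ with $|\eta|\le2r_0$ lie in $\mathcal P$. For a given meta-algorithm, let $R_n(\eta)\ge0$ be the expected relative regret in instance $n$.

Fix $|\eta|\le r_0$ and $\varepsilon=c_1/\sqrt n\le r_0$. Put $\eta_0=\eta$, and $\eta_i=\eta+\varepsilon e_i$ for $i=1,2$. Let $(g,V)$ now summarize the first $T-1$ steps of instance $n$, and let $a$ be its last action. Under $\eta_i$, the posterior mean before that action is $\mu_i=\Sigma(\eta_i+g)$, where $\Sigma=(\Lambda+V)^{-1}$.

An informed learner can copy the meta-algorithm and then replace its last action by the greedy one. Hence
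$$R_n(\eta_i)\ge\mathbb E_i\big[|\mu_i|-a^\top\mu_i\big].$$

As in C.1, for small $c_1$ the laws of $(g,V,a)$ under $\eta_1$ and $\eta_2$ are within total variation $1/8$ of the law under $\eta_0$. Since $|g|\le T|\theta|+\sum_t|\xi_t|$, there is a constant $C$ with $\mathbb P_0(|g|>C)\le1/4$. So the three laws share mass at least $1/2$ on $\{|g|\le C\}$, where the $\mu_i$ are bounded.

Let $\Pi$ project onto a hyperplane orthogonal to $a$. For $\mu_i\ne0$ we have $|\mu_i|-a^\top\mu_i\ge|\Pi\mu_i|^2/(2|\mu_i|)$. Moreover,
$$\sum_{i=0}^2|\Pi\mu_i|^2\ge\frac{\varepsilon^2}4\big(|\Pi\Sigma e_1|^2+|\Pi\Sigma e_2|^2\big)\ge\frac{\varepsilon^2}4\lambda_{\min}(\Sigma)^2 .$$
The last step holds because $\Sigma$ maps some unit vector of $\mathrm{span}(e_1,e_2)$ into the hyperplane. Since $\lambda_{\min}(\Sigma)\ge(T+1/\lambda_-)^{-1}$, we obtain $\sum_iR_n(\eta_i)\ge c/n$.

Integrating over $|\eta|\le r_0$ shows that the average of $R_n$ over $|\eta|\le2r_0$ is at least $c'/n$. Summing over $n$ proves the theorem. ∎

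### C.3 Proof of Theorem 5

Constants follow the convention of Appendix B.

**Instances $n\le N_0$.** If $\Sigma'\succ\Sigma$, the density ratio of $\mathcal N(\mu,\Sigma)$ to $\mathcal N(\mu',\Sigma')$ has supremum
$$\Big(\frac{\det\Sigma'}{\det\Sigma}\Big)^{1/2}\exp\Big(\tfrac12(\mu-\mu')^\top(\Sigma'-\Sigma)^{-1}(\mu-\mu')\Big).$$
In particular, $\nu_{S_*}\le C\nu_{S_{\rm w}}$. If $\Sigma\succeq2I/k$, subtracting $I/k$ from both covariances increases the supremum by a factor of at most $2^{d/2}$. Bayes' rule then gives
$$\sup\frac{\rho_{S_*+G}}{\rho_{S_{\rm w}+G}}\le2^{d/2}\sup\frac{\nu_{S_*+G}}{\nu_{S_{\rm w}+G}}\le C\,\frac{d\mathbb P_{S_{\rm w}}}{d\mathbb P_{S_*}}(\mathbf A,X).$$
Let $p=p_{S_{\rm w}+G}$. Using (8), $\ell_p\ge0$ and Lemma 3,
$$\mathrm{Rel}(q[S_{\rm w}],S_*)\le\mathbb E_{S_*}L_p(S_*+G)\le C\,\mathbb E_{S_{\rm w}}L(S_{\rm w}+G)\le C .$$
These instances cost at most $C\log^3T$ in total.

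**Instances $n>N_0$.** The estimate $\hat S_n$ is independent of instance $n$. Let $\varepsilon_n=\|\hat S_n-S_*\|$.

When $\varepsilon_n>\varepsilon_0$, bound the relative regret by $2T\,\mathbb E|\theta|$. By (1), these events contribute at most
$$CT\sum_{n>N_0}e^{-cn/\log^2T}\le C\log^2T,$$
provided the constant in $N_0$ is large enough.

When $\varepsilon_n\le\varepsilon_0$, apply Theorem 2. By (1),
$$\mathbb E[\varepsilon_n\omega(\varepsilon_n);\ \varepsilon_n\le\varepsilon_0]\le C\cdot\begin{cases}n^{-1/2}&\text{if }\omega(\varepsilon)=1,\\ n^{-3/4}&\text{if }\omega(\varepsilon)=\sqrt\varepsilon,\\ n^{-1}\log n&\text{if }\omega(\varepsilon)=\varepsilon\log(1/\varepsilon),\\ n^{-1}&\text{if }\omega(\varepsilon)=\varepsilon.\end{cases}$$
The third line uses $\varepsilon^2\log(1/\varepsilon)\le\varepsilon^2\log n+1/n$. Summing over $n\le N$ gives the rates $R(N)$ in Table 1. ∎
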